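# Minimum cost network flow with real data in $n^{7/6}m^{5/6+o(1)}$ expected time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized strongly polynomial algorithm for the minimum cost network flow problem with arbitrary real costs, capacities and supplies. On a network with $n$ nodes and $m\ge n$ arcs, no two of which join the same pair of nodes, it always returns the correct answer and takes $n^{7/6}m^{5/6+o(1)}$ expected time. If $m\ge n^{1+\delta}$ for a fixed $\delta>0$, this is polynomially smaller than the bounds of Goldfarb and Jin and of Orlin, and polynomially smaller than $nm$.

*Keywords:* Strongly polynomial algorithm; Randomized algorithm; Minimum cost network flow problem

## 1. Introduction

This paper gives a new algorithm for the *minimum cost network flow* problem. Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge n$ arcs, no two of which join the same pair of nodes. Arc $e$ has a real cost $c(e)$ and a capacity $u(e)\in[0,\infty]$, and node $v$ has a real supply $b(v)$. The problem is

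$$\text{Minimize }\sum_{e\in E}c(e)x(e)\quad\text{subject to}\quad\sum_{(v,w)\in E}x(v,w)-\sum_{(w,v)\in E}x(w,v)=b(v)\ \ \forall v\in V,\qquad 0\le x\le u.$$

Edmonds and Karp [9] solved it in polynomial time by scaling. For real costs and integral capacities and supplies of total size $B$, Goldfarb and Jin [12] obtained the bound $O(m(m+n\log n)\log(B/(m+n)))$. Tardos [16] gave the first strongly polynomial algorithm. The best published strongly polynomial bound that we know of is Orlin's $O(m\log n\,(m+n\log n))$ [14].

For polynomially bounded integer data, Chen et al. [5] achieved $m^{1+o(1)}$ time and Wice [18] near-linear time. For real data, better bounds than Orlin's are known in special cases, such as $O(nm)$ for maximum flow [15] and $m^{1+o(1)}$ for shortest paths [13].

Our algorithm takes $n^{7/6}m^{5/6+o(1)}$ expected time for arbitrary real data (Theorem 1). It removes the dependence on $B$, and gains a factor $(m/n)^{7/6}$ over [12] and [14], up to $m^{o(1)}$. We claim no gain over [14] when $m=n^{1+o(1)}$.

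The algorithm does most of its work on a small relaxed network in which most arcs are replaced by detours through hubs. It uses the full network only occasionally, to certify progress.

Several ingredients have earlier sources. Fixing arcs by proximity is due to Tardos [16]. Our doubling of blocks follows Clarkson's reweighting [6], our count of wrongly directed arcs follows Brodal and Fagerberg [3], and our backtracking resembles that of [10]. Lemma 3 builds on the minimum ratio cycle method of [4,5] and on the contraction of arcs with large flow [4,14].

## 2. Preliminaries

Additions, subtractions, comparisons, and multiplications and divisions by integers of size $n^{O(1)}$ take unit time. Polynomially bounded ratios are rounded by binary search. We assume that $n$ is large. The notation $\tilde O$ hides powers of $\log n$, and $K$ is a power of two in $[n^{12},2n^{12}]$.

**Assumption 1.** Capacities are finite and positive, at most three arcs join any two nodes, and the problem is feasible. For every feasible flow, the arcs strictly between their bounds connect $V$.

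To arrange this, delete arcs of zero capacity. Replace infinite capacities by a number $U$ exceeding the sum of the finite capacities and all $|b(v)|$. Join one node to every other in both directions by arcs of capacity $U$ and cost $1+\sum|c(e)|$. Subtract $(n-1)\iota$ from its supply and add $\iota$ to every other supply.

Here $\iota$ is a symbolic positive infinitesimal. Only finitely many linear forms involving $\iota$ can ever be compared, so it behaves like a small positive real. We set $\iota=0$ in the answer. The original problem is infeasible exactly when an added arc then carries flow. Otherwise it is unbounded exactly when an originally uncapacitated arc has negative optimal reduced cost.

For a *potential* $p:V\to\mathbb R$, let $c_p(v,w)=c(v,w)+p(v)-p(w)$. A feasible flow is *$(\varepsilon,\eta)$-optimal for $p$* if its residual arcs with $c_p<-\varepsilon$ have total residual capacity at most $\eta$. It is *$\varepsilon$-optimal* if this holds with $\eta=0$. The set $F(p,\varepsilon)$ of $\varepsilon$-optimal flows is obtained by fixing each arc with $|c_p|>\varepsilon$ at a bound.

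Given flows $x$ and $y$, two consecutive arcs of equal capacity are *tied* if each flow carries the same amount on both. A *shortened* network is obtained by replacing some disjoint tied pairs, possibly none, by single arcs.

**Lemma 1.** *In a network with $\nu$ nodes, let $x$ be $(\varepsilon,\eta)$-optimal for $p$. Let $y$ be $(\varepsilon,\eta')$-optimal for some $q$ in a shortened network. Then there is a feasible flow $y'$ that agrees with $x$ on all arcs with $|c_p|>3\nu\varepsilon$, such that $y-y'$ is a sum of cycles of the shortened network of total weight at most $\eta+\eta'$.*

**Proof.** Decompose $y-x$ conformally into cycles of the shortened network. Discard a cycle if it uses an original arc with $c_p<-\varepsilon$, or if its reverse uses an arc with $c_q<-\varepsilon$. The discarded weight is at most $\eta+\eta'$. Let $y'$ be $x$ plus the other cycles. Each of these costs at most $\nu\varepsilon$ and has at most $2\nu$ original arcs, all with $c_p\ge-\varepsilon$. Hence all these arcs have $|c_p|\le3\nu\varepsilon$. □

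Fix an optimal flow $x^*$ and an optimal potential $p^*$. Put $s(e)=|c_{p^*}(e)|$ and $\operatorname{err}(p)=\max_V(p-p^*)-\min_V(p-p^*)$. By Lemma 1 and Assumption 1,

$$x^*\in F(p,\operatorname{err}(p)),\qquad F(p,\varepsilon)\ne\emptyset\ \Rightarrow\ \operatorname{err}(p)\le3n^2\varepsilon.\tag{1}$$

Given $p$ and $\varepsilon>0$, one of $3\varepsilon,6\varepsilon,\dots,3(m+1)\varepsilon$ differs from every $|c_p(e)|$ by more than $\varepsilon$. We call it a *separating value* $\delta$; note that $\delta\le10n^2\varepsilon$. If $\operatorname{err}(p)\le\varepsilon$, the arcs with $|c_p|\le\delta$ are exactly those with $s\le\delta$, and the sign of $c_p$ determines $x^*$ on the others.

The next lemma is a form of the online leverage score bound [7].

**Lemma 2.** *Let the $M$ edges of a multigraph with $\nu$ nodes have real values. There are edge weights of total at most $\nu(1+\ln M)$ with the following property. If a cut has $k$ edges of value at most $\delta$, each of them has weight at least $1/k$.*

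**Proof.** Insert the edges by increasing value. Weight each by the effective resistance $\rho$ between its ends just after its insertion, which is at least $1/k$. At most $\nu$ edges are inserted as bridges. Any other edge multiplies the number of maximal forests by $1/(1-\rho)\ge e^\rho$, and this number is at most $M^\nu$. □

A *random forest* on the edges of value at most $\delta$ is grown from a given partition of the nodes by Borůvka's method. In each iteration, every component picks a uniformly random edge leaving it. An edge is picked with probability at most $2\lceil\log n\rceil$ times its weight. We call this bound its *risk*.

Given items with nonnegative values and total risk $\Omega$, we can choose $O(1+\Omega)$ values, including $0$, so that the items strictly between consecutive ones, or above the last, have total risk at most $10^{-3}$. We call these values *milestones*. They appear only in the analysis.

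We use two known results. Given lengths $\ell$, write $\|f\|=\sum_e\ell(e)|f(e)|$.

**Fact 1** ([18, Theorem 2.1]). *With $N$ arcs and integer data bounded by $n^{O(1)}$, an optimal flow and integral optimal potentials can be found in $\tilde O(N)$ expected time.*

**Fact 2** ([4, Sections 3 and 6]). *Let a graph with $N$ edges have lengths $\ell>0$ and gradients $g$ of $O(\log N)$ bits, changed one edge at a time, and let $\kappa\ge N^{-O(1)}$. For some $\alpha=N^{o(1)}$, one can deterministically maintain explicit forests made of copies of the nodes and edges, with $N^{1+o(1)}$ initialization time and $N^{o(1)}$ amortized update time, which provide the following.*

*(a) If a nonzero circulation has $g\cdot f\le-\kappa\|f\|$, a closed walk whose ratio of gradient to length is at most $-\kappa/\alpha$. It is given by at most $\alpha$ edges and forest paths.*

*(b) A family of trees with known diameter bounds, containing at most $\alpha$ copies of each node and edge. Any two nodes at distance $d$ have copies in one tree whose bound is at most $\alpha d$.*

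Part (b) consists of the neighborhood covers of [4] at all distance scales, after nodes of large degree are split.

## 3. Subroutines

All networks in this section have at most $N$ arcs, where $n\le N=O(n^2)$.

**Lemma 3.** *With real supplies and capacities and integer costs bounded by $n^{O(1)}$, one can find an optimal flow and integral optimal potentials, or detect infeasibility, in $N^{1+o(1)}$ expected time.*

**Proof.** By standard transformations [1], assume that the network is uncapacitated, connected and feasible, with positive costs and at most $N$ nodes and arcs.

As in [11], multiply the costs by $4N^2+1$ and add independent uniform integers from $[1,4N]$. With the other costs fixed, at most one value of $c(e)$ lets $e$ be empty in one optimal flow and nonempty in another. So with probability at least $3/4$ the optimum $f^*$ is unique, and its support is a forest $T$. After multiplying the costs by $N$, there are optimal reduced costs $\sigma$ that vanish on $T$ and lie in $[1,S]$ elsewhere, for a known $S=N^{O(1)}$.

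We shall find $T$, which determines $f^*$. Fact 1, applied to the residual graph with the unperturbed costs, checks the answer and supplies potentials. Hence a constant success probability suffices.

*Steps.* Each arc has a weight $w(e)$, initially $1/S$. When it reaches $N^3$, the arc is *marked* and its weight is frozen. We follow the process until it ends or marks an arc outside $T$.

Let $\xi=(N^8S)^{-2}$. An unmarked arc has $\ell=1/w$ and $g=c-1/w$. A marked arc has $\ell=\xi$ and $g=c$. Define $g^*$ like $g$, with $\sigma$ in place of $c$. Then $g^*\cdot f=g\cdot f$ for circulations $f$. Let

$$\Psi=\sum_e\bigl(\sigma(e)w(e)+\ln(2N^3/w(e))\bigr)\ge0.$$

Initially $\Psi=O(N\log N)$.

A *step along* a signed flow $f$ with bound $Z\ge\|f\|$ draws at most one arc and a sign, so that arc $e$ has expected signed indicator $f(e)\ell(e)/Z$. If the arc is unmarked, its weight is multiplied by $1\pm\gamma$ and rounded down to a sufficiently fine polynomial grid. A decrease is omitted if $w<1/(2S)$; such a decrease would only raise $\Psi$. Thus

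$$\mathbb E[\Delta\Psi]\le\gamma\,g^*\cdot f/Z+2\gamma^2.\tag{2}$$

*Epochs.* At the start of an epoch, move the supply of each component of the marked arcs to one of its nodes. Let $M$ be the largest absolute supply. If $M=0$, the marked arcs form $T$.

Otherwise divide the supplies by $M$, round them toward zero to multiples of $\xi$, and correct the largest so that they sum to zero. Call the result $d$, and let $k$ be its number of nonzeros. The epoch ends when every component has absolute supply at most $M\sqrt\xi$. A component counted in $k$ is merged within three epochs, so the values of $k$ sum to $O(N)$.

Route the unrounded, divided supplies on $T$, and the rounding errors on a spanning tree. This gives a routing $f^0$ of $d$. During the epoch some unmarked arc has $f^*(e)\ge M\sqrt\xi/N$. So the sum $Y$ of $f^*(e)\ell(e)/M$ over unmarked arcs is at least $\sqrt\xi/N^4$. Both $\|f^0\|$ and $-g^*\cdot f^0$ equal $Y+O(N^2S\xi)$. Hence $g^*\cdot f^0\le-\|f^0\|/2$.

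If Fact 2(a) gives a walk, we step along it. Otherwise we step along a routing $f$ of $d$. In that case $|g^*\cdot(f-f^0)|\le\kappa\|f-f^0\|$. For $\kappa\le1/4$ this gives

$$g^*\cdot f\le-\Lambda/4+\kappa\|f\|,\tag{3}$$

where $\Lambda$ is the least current length of a routing of $d$.

*Maintaining a routing.* Supplies on $j$ nodes can be routed within a factor $O(\alpha)$ of the least length in $jN^{o(1)}$ time. Join these nodes to their trees in Fact 2(b), with the diameter bounds as lengths. Apply Fact 1 and send the result along tree paths. Enlarge $\alpha$ so that the factor is $\alpha\ge\log N$.

We store such a flow as a version of partially persistent top trees [2,8] on the forests. We can then read its value on an arc, or sample an edge copy in proportion to flow times length, in $N^{o(1)}$ time. When an arc's length changes, it is deleted from the stored flows in use, and later samples of it are ignored.

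Let $Q=2^{\lceil\sqrt{\log N\log\alpha}\rceil}$, $t=\lceil\log_Qk\rceil$ and $P=\alpha\log^3N$. Level $i\in\{0,\dots,t\}$ holds stored flows whose sum routed $d$ when the level was built. Let $Z_i$ be the sum of their original lengths. Level $-1$ is empty.

A *candidate* for level $i$ consists of the flows of level $i-1$ and a new flow routing the supplies that they now miss. These supplies lie on $O(Q^{t-i+1})$ nodes. The candidate's bound is at most $Z_{i-1}+\alpha(\Lambda+Z_{i-1})$.

Before every step we treat the levels in order. Level $i$ is replaced by a candidate once every $Q^{t-i}$ steps. At other steps, with probability $\min(1,P/Q^{t-i})$, we compute a candidate and accept it if it at least halves $Z_i$. Level $t$ therefore always routes $d$. The expected work is $N^{o(1)}$ per step, plus $kN^{o(1)}$ per epoch.

Call a step *bad* if $Z_i>2Z_{i-1}+2\alpha(\Lambda+Z_{i-1})$ for some $i$. Any candidate would then have halved $Z_i$, which can happen only $O(\log N)$ times between forced replacements. So among the first $\tau$ steps of the process, the expected number of bad steps is $O((\tau+QN)\log^2N/P)$. In other steps $Z_t\le A\Lambda$, where $A=(6\alpha)^{2+\log_QN}=N^{o(1)}$.

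Take $\kappa=1/(8A)$ and $\gamma=\kappa/(4\alpha)$. By (2) and (3), a bad step raises $\Psi$ by at most $2\gamma\kappa$ in expectation. Any other step lowers it by at least $\gamma\kappa/(2\alpha)$. The expected number of steps and the expected final $\Psi$ are therefore $N^{1+o(1)}$. Marking an arc outside $T$ makes $\Psi\ge N^3$, so it has probability $o(1)$. We abandon a run that exceeds ten times the expected time bound. □

Lemma 3 gives a procedure **Refine**. Given $F(p,\varepsilon)\ne\emptyset$, it finds a potential $p'$ and a flow in $F(p',\varepsilon/K)$. Clip the reduced costs to $[-K\varepsilon,K\varepsilon]$, round them toward zero to multiples of $\varepsilon/K$, and solve. By Lemma 1, every clipped arc ends at the bound prescribed by its sign, so only the rounding error remains.

**Lemma 4.** *Given $k\le n^2$ potentials on $G$, one can find $p$ and $\varepsilon\ge\operatorname{err}(p)$, with $\varepsilon$ at most the least of their errors, in $(m+kn)^{1+o(1)}$ expected time.*

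**Proof.** Pick a random remaining potential $q$. By binary search find the least $a\ge0$ with $F(q,a)\ne\emptyset$. If $a=0$, return $(q,0)$. Otherwise Refine and (1) give $p$ with $\operatorname{err}(p)\le\varepsilon:=3n^2a/K<\operatorname{err}(q)/3$.

Discard each $q'$ with $\max(q'-p)-\min(q'-p)>2\varepsilon$. These all have error above $\varepsilon$, and they include every $q'$ whose error is at least that of $q$. After $O(\log n)$ expected iterations none remains. Return the best pair found. □

The *slack* of an arc is its capacity minus its flow.

**Lemma 5.** *Consider a feasible network in which some arcs may be fixed. Let certain arcs, called gates, be divided into classes of equal capacity, with $O(\log n)$ classes in any range of capacities $[a,2a]$. For some $\lambda=O(\log^3n)$, one can find a set of "alarmed" gates in $N^{1+o(1)}$ expected time such that:*

*(a) some feasible flow leaves every other gate a slack of at least $1/\lambda$ of its capacity;*

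*(b) under every feasible flow, the alarmed gates of each class have total slack at most $1/20$ of their total capacity.*

**Proof.** Find a feasible flow $y$. For a class of capacity $a$, take the residual arcs of capacity at least $a/K$ that lie on cycles of such arcs. Contract the strong components formed by residual arcs of capacity at least $Ka$. Delete loops other than those of the class's gates.

An arc survives in $O(\log^2n)$ classes, determined by the largest threshold at which its ends are strongly connected. All these graphs can be built in $\tilde O(N)$ time from the hierarchy of strong components [17]. Cap their capacities at $Na$ and round them down to multiples of $a/K$. These changes lower the attainable total slack of any set of gates in the class by $O(N^2a/K)<a/40$.

Start with the whole class $A$, and maximize its total slack by Fact 1. If the maximum is below $|A|a/40$, declare $A$ alarmed; this gives (b). Otherwise at least $|A|/80$ gates get slack at least $a/80$. Record the circulation, remove these gates from $A$, and repeat. There are $O(\log n)$ repetitions.

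Each recorded circulation extends through the contracted components. It then uses only residual arcs of capacity at least $a/K$, and sends at most $Ka$ on each. Summing over the classes, a residual arc of capacity $\rho$ carries at most $\lambda_0\rho$, where $\lambda_0=O(\log^3n)$.

Add all the circulations to $y$ with weight $1/(2\lambda_0)$. This uses at most half of any original residual capacity. A removed gate either had slack at least $a/160$ under $y$, or gains that much from one circulation. So (a) holds with $\lambda=320\lambda_0$. □

## 4. The algorithm

Set

$$r=\log K+3,\quad H=2r+\lceil(m/n)^{1/6}\rceil,\quad L=H^2,\quad D=\lceil4000\lambda L^2\rceil,\quad R=\lceil10^5L\log n\rceil.$$

The algorithm works in *phases* of $R$ *rounds*. A phase starts with a pair $(p,\varepsilon)$ known to satisfy $\operatorname{err}(p)\le\varepsilon$. It finds a separating value $\delta$, calls the arcs with $s\le\delta$ *live*, and fixes the others as in $x^*$.

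**Clusters.** Once, before the first phase, make each node a *landmark* with probability $\min(1,20\ln n/L)$. Order each node's neighbors by the least value of $s$ on an arc joining them to it. With probability $1-O(n^{-19})$, there are $\tilde O(n/L)$ landmarks, and every node with at least $L$ neighbors has a landmark among its first $L$. We assume this until Theorem 1.

An *attachment* of a non-landmark is an arc joining it to a landmark. A landmark has one attachment, the empty path. A *link* is a walk between landmarks formed either by two attachments of one node (a *short* link), or by an arc and an attachment of each of its ends. Its value is the largest $s$ on it.

A node with a live attachment is *attached*. The *clusters* are the components of the live graph induced by the attached nodes. Choose a landmark in each cluster as its *hub*. Below, $z$ denotes the hub of the cluster in question.

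Grow a random forest on the live links, letting a component pick among the short links leaving it whenever there are any. An iteration takes $\tilde O(m)$ time. Indeed, short links are counted from each node's numbers of attachments to the various components. If no short link leaves a component, each node has all or none of its attachments there, and the other links are counted arc by arc.

Give each attached node a uniformly random live attachment. Replace $c$ by reduced costs under which the forest links and the chosen attachments cost zero, and shift $p$ and $p^*$ accordingly. Among the live arcs inside clusters, set aside the $4nL$ with largest $|c|$ and call the rest *inner*. Only $O(nL)$ live arcs are not inner.

We define *major milestones* from the following risks.

- A link has its risk among all links plus, if it is short, its risk among short links.
- The $i$th attachment of a node, in order of $s$, has risk $1/(iL)$.
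- Every arc has risk $1/(nL)$.

There are $\tilde O(n/L)$ major milestones. Let $\mu$ be the largest one not exceeding $\delta$, and put $\beta=4n\mu$. The risks from Lemma 2 on $G$ itself, with values $s$, define $\tilde O(n)$ *minor milestones*.

**Lemma 6.** *With probability at least $0.998$ the phase is "lucky": there is a set $W$ of at most $L$ nodes such that $|p^*(v)-p^*(z)|\le\beta$ for every attached $v\notin W$, and every inner arc has $|c|\le3\beta$.*

**Proof.** With probability at least $0.999$, all forest links have value at most $\mu$. Let $W$ be the set of nodes whose chosen attachment has $s>\mu$. Its expected size is at most $L/1000$, so $|W|\le L$ with probability at least $0.999$.

Every other attached node is joined to its hub by a zero-cost walk of at most $4n$ arcs with $s\le\mu$. This gives the first inequality. An arc inside a cluster with $|c|>3\beta$ must therefore meet $W$ or have $\mu<s\le\delta$. There are at most $3nL+nL$ such arcs. □

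**The relaxed network.** Each attached node has an out-list and an in-list of its inner arcs, sorted by decreasing capacity. Each list is cut into blocks of sizes $D,2D,4D,\dots$, and initially its first block is *current*. *Advancing* a list makes its next block current. A list is *closed* if its current block is incomplete, and the algorithm may close others.

An inner arc is *hidden* if both its lists are open and it lies after both current blocks. Merged capacities of hidden arcs, defined below, are updated as the lists change.

Choose a set of numbers, any two differing by a factor of at least two, such that each capacity $u$ has a representative in $(u/2,u]$. The *threshold* $\theta$ of an open list is half the representative of the least capacity in its current block. Arcs in that block have $u\ge2\theta$, and later arcs have $u\le4\theta$.

The relaxed network $\mathcal N$ is obtained from the live graph as follows. Inner arcs and all new arcs get cost zero.

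- A hidden arc $(v,w)$ is replaced by a *detour* $v\to z\to w$ of the same capacity. The resulting parallel arcs of each list are merged into its *hub arc*.
- An open out-list of $v$ with current block size $k$ gets a new node $g$. Each arc $(v,w)$ of the block transfers capacity $\theta$ to a detour $v\to g\to w$. The $k$ arcs $(v,g)$ are merged into the list's *gate*. We add a *leak* $(g,z)$ of capacity $2k\theta$. In-lists are treated symmetrically.

Thus $\mathcal N$ has at most $3n$ nodes. Let $\bar x$ be the flow in $\mathcal N$ that splits $x^*$ among each arc and its detours in proportion to capacity, and leaves the leaks empty.

Call an arc *wrong* if $x^*(e)>u(e)/2$, and *right* otherwise. Reversing an arc means replacing $x(e)$ by $u(e)-x(e)$ and adjusting the data. It makes a wrong arc right.

**Tests.** To *test* $(p,\varepsilon)$, apply Lemma 5 to $F(p,\varepsilon)$ in $\mathcal N$, classifying gates by threshold and block size. If this set is empty, the test has value $\Theta=\infty$.

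Otherwise order the alarmed lists class by class, by decreasing threshold. The test's *prefix* is the shortest initial segment whose current blocks have total size at least $3n$. Its value $\Theta$ is the last threshold in the prefix. If there is no such segment, the prefix consists of all alarmed lists and $\Theta=0$. The blocks of a prefix have total size less than $6n$.

To *flag* a test, order each class randomly, form the prefix, flag the arcs in its current blocks, and advance its lists. All changes to lists take effect at the end of the round, and no list is advanced twice in a round.

**Rounds.** The phase keeps a stack of pairs $(p,\varepsilon)$, with its starting pair at the bottom. An entry is *valid* if $\operatorname{err}(p)\le\varepsilon$; the algorithm does not know which entries are valid. To *retreat* is to remove the top entry with probability $1/100$, unless it is the bottom entry, and to end the round.

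A round with top entry $(p,\varepsilon)$ proceeds as follows.

1. Let $X$ be the set of attached nodes with $|p(v)-p(z)|>2\varepsilon$. If $|X|>L$, retreat. Otherwise regard the lists of $X$ as closed for this round.

   In the live graph, contract the part of each cluster outside $X$. Keep the non-loop arcs whose $|c_p|$ is at most a separating value for those arcs. If this graph is disconnected, retreat. Otherwise grow a random spanning tree by Borůvka's method.

   Let $p'$ be constant on the contracted sets and have $c_{p'}=0$ on the tree. Give each new node $g$ the potential of its hub. This step uses the true costs $c$; later steps use the costs of $\mathcal N$.

2. Test $(p',K\varepsilon)$. If $\Theta\ne0$, flag the test when $\Theta<\infty$, and retreat.

3. Let $0=a_0<a_1<\cdots$ consist of $0$ and the values $|c_{p'}(e)|\le K\varepsilon$ in $\mathcal N$. By binary search, starting from the result of Step 2, find $i$ such that the test of $(p',a_i)$ has value zero, and either $i=0$ or the test of $(p',a_{i-1})$ has nonzero value. Advance the prefix for $a_i$. If $i=0$, end the round.

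4. Put $\varepsilon_j=a_iK^{j-H-3}$. Apply Refine $H+3$ times to get $p''$ and $\tilde x\in F(p'',\varepsilon_0)$. For $0\le j\le H$, let *test $j$* be the test of $(p'',\varepsilon_j)$, and let $\Theta_j$ be its value.

5. Carry out the first case that applies.

   (a) Some $\Theta_j=0$. Advance its prefix and push $(p'',a_i/K^2)$. Flag the test for $a_{i-1}$ if its value is finite.

   (b) Some $\Theta_{j-1}\le2\Theta_j$. Advance the prefix of test $j-1$ and flag test $j$.

   (c) Run Search.

**Search.** Choose $j\le H-r$ minimizing the number of inner arcs with capacity in $I=[\Theta_{j+r},4\Theta_j]$. Since the $\Theta_j$ at least halve from one index to the next, this number is $O(mr/H)$. Advance the prefixes of tests $j$ and $j+r$, and put $\eta=24L^2\Theta_{j+r}$.

Form $\mathcal N'$ from $\mathcal N$ by deleting the leaks and replacing certain detours by direct arcs: those through new nodes, and those of hidden arcs with capacity in $I$. *Confine* each arc of $\mathcal N'$ with $|c_{p''}|>2\varepsilon_{j+r+1}$ to within $\eta$ of the bound prescribed by its sign, and reset its reduced cost to zero. If this is infeasible, end the round. Otherwise $r+2$ calls of Refine give a flow $x'$ that is $\varepsilon_j$-optimal for some potential.

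Regard $x'$ as a flow in $\mathcal N$. Take the arcs with $|\tilde x-x'|>10m\eta$, oriented in the direction of $\tilde x-x'$. If they contain a simple cycle through an arc with $c_{p''}<-\varepsilon_{j+2}$, close the lists whose hub arcs or leaks lie on that cycle. Otherwise flag test $j+3$.

```
Algorithm
begin
    choose the landmarks; set p ← 0, ε ← Σ|c(e)|;
    while ε > 0 do begin {phase}
        construct the live graph, clusters, lists and stack;
        perform R rounds, recording every p′ and every potential on the stack;
        obtain (p, ε) from the recorded potentials by Lemma 4;
        if ε > 0 then
            apply Refine H + 12 times in G, and set ε ← 3n²ε / K^(H+12);
        reverse all arcs flagged in this phase;
    end;
    return p and a flow in F(p, 0), undoing the reversals;
end.
```

In Lemmas 7–9 the phase is assumed lucky. A round is a *hit* if it advances or permanently closes a list of a node in $W$. A phase has at most $3L\log n$ hits.

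**Lemma 7.** *Suppose that a test of $(p,\varepsilon)$ has value $\Theta<\infty$ and its prefix contains no list of a node in $W$. Let $\bar\varepsilon=\max(\varepsilon,\beta)$. Then:*

*(a) $F(p,K\bar\varepsilon)$ contains a flow within $24L^2\Theta$ of $\bar x$ on every arc;*

*(b) if $\Theta=0$, then $\operatorname{err}(p)\le K\bar\varepsilon$;*

*(c) if $v$ has an open out-list with $\theta>\Theta$, then $p^*(v)-p^*(z)\ge-K\bar\varepsilon$. If it has such an in-list, then $p^*(z)-p^*(v)\ge-K\bar\varepsilon$.*

**Proof.** Separate the merged parallel arcs, and extend $p^*$ by giving new nodes their hub's potential. Call a detour *exceptional* if both its ends are in $W$. By Lemma 6, any other detour has one arc with $|c_{p^*}|\le\beta$. Its other arc has reduced cost within $4\beta$ of the original arc's. Hence $\bar x$ satisfies the $4\beta$-optimality conditions except on exceptional detours.

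Let $y$ be the flow from Lemma 5(a). A detour *belongs* to both lists of its hidden arc, or to the list of its new node. We make $y$ equal on the two arcs of each exceptional detour that belongs only to unalarmed lists.

For a hidden arc, move any surplus on $(v,z)$ onto the path $v\to g\to z$, and symmetrically for a surplus on $(z,w)$. This sends flow around a zero-cost residual triangle, so the result is $2\varepsilon$-optimal. For a detour through $g$, redistribute flow among the parallel parts of the gate. At most $3L$ arcs of a list are involved, so these changes need slack at most $12L\theta$. The available slack is at least $D\theta/\lambda\ge4000L^2\theta$.

Shorten the detours that are now tied. On the resulting arcs, $\bar x$ satisfies the $3\beta$-optimality conditions. Each remaining exceptional detour belongs to an alarmed list of a node in $W$, whose threshold is at most $\Theta$. At most $3L^2/2$ arcs lie inside $W$, so these detours' arcs have total capacity at most $12L^2\Theta$. Thus $\bar x$ is $(4\bar\varepsilon,12L^2\Theta)$-optimal for $p^*$ in the shortened network.

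Lemma 1 gives a flow in $F(p,36n\bar\varepsilon)$ that differs from $\bar x$ by cycles of total weight at most $12L^2\Theta$. A cycle uses at most two parts of any merged arc, which proves (a).

If $\Theta=0$, this flow is $\bar x$. Then every arc strictly between its bounds in $x^*$ has $|c_p|\le72n\bar\varepsilon+3\beta$, and (b) follows from Assumption 1.

Part (c) is immediate for $v\notin W$. For $v\in W$ the list is unalarmed, and the unshortened parts of its gate retain total slack above $12L^2\Theta$ under $y$. If (c) failed, $\bar x$ would saturate them. But Lemma 1, applied within the shortened network with the two flows interchanged, shows that $y$ and $\bar x$ differ on them by at most $12L^2\Theta$ in total. □

Call a flagging *justified* if the tested set contains a flow within $48L^2\Theta$ of $\bar x$ on every gate. If its blocks contain $k_1$ wrong arcs and $k_2$ right arcs, counted with multiplicity, define its *gain* as $(k_1/2-k_2)/(3n)$.

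An arc is flagged at most twice in a phase. So the reversals reduce the number of wrong arcs by at least $3n$ times the total gain. In every phase, each gain is at least $-2$.

**Lemma 8.** *A justified flagging has expected gain at least $1/4$.*

**Proof.** Consider a class in the prefix, with block size $k$ and threshold $\theta\ge\Theta$. By Lemma 5(b), its alarmed gates have average slack at most $k\theta/20+48L^2\theta$ under $\bar x$. Each right arc contributes slack at least $\theta/2$. The fraction of right arcs is therefore at most $1/10+96L^2/D\le1/8$. The same holds in expectation for the random part of the last class. The total block size is at least $3n$, so the expected gain is at least $7/16-1/8$. □

**Lemma 9.** *Suppose that $\varepsilon_0\ge4\beta$. A round that runs Search is a hit or makes a justified flagging.*

**Proof.** Assume that neither prefix advanced by Search contains a list of a node in $W$. By Lemma 7(a) for test $j+r$, the flow $\bar x$ obeys all the confinements. Hence $x'$ exists.

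Consider a hidden arc of capacity above $4\Theta_j$. By Lemma 7(c), both arcs of its detour have $c_{p^*}\ge-\varepsilon_{j+1}$. If it carries flow in $x^*$, their reduced costs sum to at most $3\beta$, so each is at most $2\varepsilon_{j+1}$. The other detours in $\mathcal N'$ have capacity below $\Theta_{j+r}$. Consequently, with or without confinement,

$$\bar x\text{ is }(2\varepsilon_{j+1},10m\eta)\text{-optimal for }p^*\text{ in }\mathcal N'.\tag{4}$$

Suppose that Search finds a cycle. Its reverse is residual for $\tilde x$, so its cost is at most $-\varepsilon_{j+2}+3n\varepsilon_0$.

By (4) and Lemma 1, $x'$ and $\bar x$ differ by at most $10m\eta$ on unconfined arcs with $|c_{p^*}|>6n\varepsilon_{j+1}$. They differ by at most $\eta$ on confined arcs. Thus a direct arc of $\mathcal N'$ with residual capacity above $10m\eta$ under $x'$, ignoring confinement, has $c_{p^*}\ge-6n\varepsilon_{j+1}$ in that direction.

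Now give each new node the value of $p^*$ at the node owning its list. Gates then have reduced cost zero, and the preceding bound holds on the whole cycle except for hub arcs and leaks. If their owners were all outside $W$, these would have reduced cost at least $-\beta$. The cycle would then cost at least $-18n^2\varepsilon_{j+1}$, a contradiction. So the round is a hit.

Suppose that there is no such cycle. The difference $\tilde x-x'$ decomposes conformally into $O(m)$ cycles. So it is $O(m^2\eta)$ on each arc with $|c_{p''}|>\varepsilon_{j+2}$, and $x'$ is $(\varepsilon_{j+2},O(m^3\eta))$-optimal for $p''$.

The network $\mathcal N'$ is a shortening of $\mathcal N$ without its leaks, and both $x'$ and $\bar x$ leave the leaks empty. By (4) and Lemma 1, $\bar x$ is $(9n\varepsilon_{j+2},O(m^4\eta))$-optimal for $p''$ in $\mathcal N$.

Apply Lemma 1 once more, to $\tilde x$ and $\bar x$. It gives a flow in $F(p'',\varepsilon_{j+3})$ whose distance from $\bar x$ on each arc is $O(m^4\eta)\le K\Theta_{j+r}\le\Theta_{j+3}$. The flagging is justified. □

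**Lemma 10.** *The expected number of phases is $\tilde O(n/L)$.*

**Proof.** A pair $(p,\varepsilon)$ *passes* a value $a$ if $K\varepsilon<a$ or $\varepsilon=0$. A phase *succeeds* when it records a potential of error at most $K^{H+10}\mu$. Its final pair then passes the major milestone $\mu$, which its starting pair did not.

Consider a round of a lucky phase that has not succeeded even after $p'$ is recorded. We make three observations.

First, every detour has an end outside $X$, where $p'$ equals its value at the hub. Since $3\beta\le\operatorname{err}(p')$,

$$\bar x\in F(p',2\operatorname{err}(p')).\tag{5}$$

Second, suppose that the top entry is valid. Then $X\subseteq W$, and Step 1 does not retreat. Let $\tau$ be the largest of the values $s(e)$ on the tree and $|p^*(v)-p^*(z)|$ for attached $v\notin X$. Then $\operatorname{err}(p')\le3n\tau$ and $\tau\le10n^2\varepsilon$. By (5), any flagging in Step 2 is justified.

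Let $\mathcal M$ consist of the minor milestones, $\beta$, and the values $|p^*(v)-p^*(z)|$ for $v\in W$. Let $a$ be its largest element not exceeding $K\varepsilon$. With probability at least $0.999$ over the tree, $\tau\le a$.

Third, if the round completes Step 3 without a hit, Lemma 7(b) gives $\operatorname{err}(p')\le K\max(a_i,\beta)$. As the phase has not succeeded, $a_i>K^{H+9}\mu$. Hence $i>0$ and $\varepsilon_0\ge4\beta$.

Call a stack entry *good* if it is valid and passes an element of $\mathcal M$ that the entry beneath it does not. Define the *score* as

$$8\,(\text{total gain})+20\,(\text{good entries})-2000\,(\text{invalid entries})-20\,[\text{top is invalid}]+2100\,(\text{hits}).$$

The following cases bound its change in one round.

- A hit adds at least $2100-2020-16$.
- A retreat from an invalid entry adds at least $2000/100-16$ in expectation.
- A retreat from a valid entry includes a justified flagging. It adds at least $2-40/100$ in expectation.
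- Cases 5(b) and 5(c) without a hit make a justified flagging, by Lemmas 7(a) and 9. They add at least $2$ in expectation.
- Case 5(a) without a hit pushes a valid entry, by Lemma 7(b). If $a_i>2\operatorname{err}(p')$, then (5) shows that the flagging is justified, adding at least $2$ in expectation. Otherwise, if the old top was invalid, the score rises by at least $20-16$. The same holds if the old top was valid and $\tau\le a$, because then $a_i\le6na$ and the new entry passes $a$.

The remaining event, that the top is valid and $\tau>a$, has probability at most $0.001$ and loses at most $16$. Credit one unit to the round in which the phase succeeds, and to each later round, in place of its actual change. Then the expected final score is at least $R/2$.

Between phases let

$$\Pi=\frac{8}{3n}(\text{wrong arcs})+20\,(\text{minor milestones not passed})+100R\,(\text{major milestones not passed}).$$

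Tolerances decrease up the stack, so good entries pass distinct new elements of $\mathcal M$. All but $L+1$ of these are minor milestones. By Lemma 4, the phase's final pair passes them too. If the phase succeeds, its major milestone pays for the credited rounds and their flaggings.

Hence a lucky phase lowers $\Pi$ in expectation by at least

$$R/2-6300L\log n-20(L+1)\ge R/4.$$

No phase raises $\Pi$ by more than $16R$. By Lemma 6, each phase therefore lowers it by at least $R/5$ in expectation. Initially $\Pi=\tilde O(n)$, and always $\Pi\ge0$. □

It remains to count the work. A prefix has total block size $O(n)$. A cycle in Search visits each hub at most once, so it closes at most two lists per cluster, containing $O(n)$ arcs in all. The lists of $X$ contain $O(nL)$ arcs. Hence $\mathcal N$ always has $O(nD+nR)=\tilde O(nL^2)$ arcs, and it can be built within the same time bound.

A round makes $O(H)$ tests and refinements on $\mathcal N$. Search makes $O(\log n)$ refinements on a network with $\tilde O(m/H)$ more arcs. Outside its rounds, a phase takes $Hm^{1+o(1)}$ expected time plus the $(nR)^{1+o(1)}$ term of Lemma 4. By Lemma 10, the total is

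$$n^{1+o(1)}\left(nHL^2+\frac mH+\frac{mH}{L}\right)=n^{7/6}m^{5/6+o(1)}.$$

If the landmarks lack the assumed properties, there are still only $\tilde O(n)$ major milestones, and every network has $O(m)$ arcs. The expected time is then $O(n^6)$, which contributes a negligible amount.

By Lemma 4 and (1), $\operatorname{err}(p)\le\varepsilon$ holds between phases whatever the random choices. The returned flow is therefore optimal, and we obtain our main result.

**Theorem 1.** *Let a network have $n$ nodes, $m\ge n$ arcs of which no two join the same pair of nodes, real costs and supplies, and nonnegative real or infinite capacities. The algorithm finds a minimum cost flow, or correctly reports that the problem is infeasible or unbounded, in $n^{7/6}m^{5/6+o(1)}$ expected time.*

For rational data written over a common denominator, each operation lengthens the numbers by $O(\log n)$ bits. Restarting any run that exceeds twice the expected bound thus keeps all numbers of polynomial size, so the algorithm is strongly polynomial.
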